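# A Short Proof of Materiality in Insoluble Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is material for a decision when withholding it lowers the best attainable expected utility. Carey, Lee and Evans (2024) gave graphical conditions under which every observation is material in some model, even if the decision-maker forgets important parts of the past. We give a short, self-contained proof of their theorem. The model is built from equality tests along two sequences of vertices, however many decisions the graph contains, and the two sequences may overlap freely. Materiality then follows from the pigeonhole principle.

## 1 Introduction

Suppose that a decision $X$ is taken after seeing a coin $Z$, and that $X$ affects a reward $Y$. If the causal graph is just $Z\to X\to Y$, the coin is useless, since the same action is best on heads and on tails. If we add the edge $Z\to Y$, the reward can be paid for naming the coin, and hiding the coin then halves the expected reward. In this model $Z$ is *material* for $X$. Knowing which graphs permit materiality helps to narrow the search for an optimal policy. It also tells us when an agent may have an incentive to use sensitive information (Everitt et al., 2021).

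With several decisions, materiality is harder to exhibit. If $Z$ is hidden from $X$, an earlier decision may pass $Z$ to $X$, or a later decision may do the job of $X$. Carey, Lee and Evans (2024, Theorem 8) proved that under three graphical conditions, there is a model in which all such workarounds fail. To our knowledge, theirs is the only earlier proof. It takes more than a dozen lemmas, and uses bitstrings whose lengths are towers of exponentials.

We prove the same theorem by offering the decision-maker a bet that two hidden labels are equal. Losing is so costly that the bet should be accepted only when winning is certain. Certainty requires a series of equality tests to succeed, and their success can be reported with one bit per vertex. The other decisions can therefore be given so little room to communicate that they cannot replace the missing observation.

Section 2 fixes the definitions, and Section 3 describes earlier constructions and what we take from them. Section 4 contains the whole proof. Section 5 records which hypotheses it needs, and Section 6 concludes.

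## 2 Setup

We use the framework of Lee and Bareinboim (2020), as presented by Carey et al. (2024).

### 2.1 Structural causal models

In a structural causal model (SCM), each vertex of a finite acyclic graph is a function of its parents and of exogenous random variables. A function may ignore some of its arguments. A bidirected edge represents dependence between the exogenous inputs of its endpoints. The *family* of a vertex consists of the vertex and its parents. Every vertex counts as its own ancestor, and we write $[n]=\{1,\dots,n\}$.

### 2.2 Modelling decision problems

A *scope* $\mathcal S$ specifies a set $\mathbf X$ of *decisions*, and a set $\mathbf C_X$ of *contexts* for each $X\in\mathbf X$. We write $\mathbf C_{\mathbf X'}=\bigcup_{X\in\mathbf X'}\mathbf C_X$. In the *scoped graph* $\mathcal G_{\mathcal S}$, which is assumed acyclic, the edges into a decision $X$ are exactly the edges $C\to X$ with $C\in\mathbf C_X$. The *outcome* $Y$ is a real-valued variable that is neither a decision nor a context.

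All non-decisions, including $Y$, are *chance* vertices. We call a vertex *visible* if it is a decision or a context, and *hidden* otherwise. Thus the family of a decision contains only visible vertices.

A *policy* gives each decision a distribution conditional on its contexts. It is *deterministic* if each decision is a function of its contexts. Let $\mu^*_{\mathcal S}$ be the maximum of $\mathbb E[Y]$ over policies, and let $\mathcal S_{Z\not\to X}$ be the scope obtained by deleting $Z$ from $\mathbf C_X$. The context $Z$ is *material* for $X$ if $\mu^*_{\mathcal S}>\mu^*_{\mathcal S_{Z\not\to X}}$.

When domains are finite, these maxima are attained by deterministic policies (cf. Lee and Bareinboim, 2020, Proposition 1). Indeed, by sampling in advance the response of each decision to each value of its contexts, we can write any policy as a mixture of deterministic ones.

### 2.3 Active paths and implied variables

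An interior vertex of a path is a *collider* if both adjacent edges point into it. A path is *active* given a set $\mathbf K$ if every collider is an ancestor of a member of $\mathbf K$, and no other vertex of the path is in $\mathbf K$. We write $V\not\perp W\mid\mathbf K$ if such a path joins $V$ to $W$.

The set $\lceil\mathbf K\rceil$ of variables *implied* by $\mathbf K$ is the smallest superset of $\mathbf K$ that contains a decision whenever it contains all contexts of that decision.

## 3 Review of constructions for materiality

### 3.1 Single-decision and soluble settings

For one decision, Lee and Bareinboim (2020) and Everitt et al. (2021) use a directed *control path* from the decision to $Y$, and an active *info path* from the context to $Y$. Van Merwijk et al. (2022) extend this to soluble graphs, which are, roughly, those in which nothing important is forgotten. They give later decisions their own info paths, so that $Y$ can check whether those decisions have faithfully passed on what they saw.

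### 3.2 Insoluble settings

Carey et al. (2024) choose an info path for every decision on a control path, and an auxiliary path for every collider on those info paths. Along an info path, each random string serves as an index into the next, which causes the iterated exponential growth. They then show that an optimal policy must carry the intended values along the control and auxiliary paths.

We keep several of their ideas:

- the existence of private contexts (their Lemma 9, reproved as Lemma 2(a) below), and its use when the target context is a decision;
- the two cases, determined by the vertex that follows the target decision;
- making a message too large for the side channels;
- altering hidden values without altering anything that is observed.

We also use two classical ideas. Our test sequences are paths in the moral graph (Lauritzen et al., 1990). Our last step is the fooling-set argument for the communication complexity of equality (Yao, 1979; Kushilevitz and Nisan, 1997).

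The simplification comes from replacing indexing with equality tests and a bet that may be declined. Later decisions then have no labels to pass on, so they need no paths of their own. The proof below assumes no result from the works just cited.

## 4 Main result

### 4.1 Theorem statement and proof overview

For a context $Z$, put
$$\mathbf K_Z=\big\lceil(\mathbf X\cup\mathbf C_{\mathbf X\setminus\{Z\}})\setminus\{Z\}\big\rceil .$$

**Theorem 1** (Carey, Lee and Evans, 2024, Theorem 8). *Suppose that each decision $X$ of a scoped graph $\mathcal G_{\mathcal S}$ satisfies:*

- **(A)** *$X$ is an ancestor of $Y$;*
- **(B)** *$Z\not\perp Y\mid(\{X\}\cup\mathbf C_X)\setminus\{Z\}$ for all $Z\in\mathbf C_X$;*
- **(C)** *$\pi_X\not\perp Y\mid\mathbf K_Z$ for all $Z\in\mathbf C_X$, where $\pi_X$ is an added parent of $X$.*

*Then, given any decision $X_0$ and any $Z_0\in\mathbf C_{X_0}$, some SCM with this scoped graph makes $Z_0$ material for $X_0$.*

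We select two test sequences in Section 4.2, and use them to define a bet in Section 4.3. In Section 4.4 we show that the bet is worth less when $X_0$ cannot see $Z_0$.

First we make two routine reductions, both of which preserve (A) and (C).

1. Replace each bidirected edge $V\leftrightarrow W$ by $V\leftarrow L\to W$, where $L$ is a new hidden vertex without parents. Once the model is built, $L$ can be treated as an exogenous input shared by $V$ and $W$.
2. Delete the non-ancestors of $Y$, to be restored later as constants. By (A), no visible vertex is deleted. The paths in (C) also survive, because every vertex of an active path is an ancestor of an endpoint or of a conditioned vertex.

So we may assume that the graph is a DAG, with vertex set $\mathbf V$, in which **every vertex is an ancestor of $Y$**.

### 4.2 The test sequences

Condition (C) supplies two kinds of object.

**Definition.** A *private context* of a decision is a chance vertex that is a context of that decision and of no other.

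A *test sequence* for a chance vertex $V_0$ is a sequence $V_0,V_1,\dots,V_k=Y$ of distinct vertices such that, for each $1\le i\le k$, the vertex $V_i$ is hidden, and both $V_{i-1}$ and $V_i$ lie in the family of some chance vertex. We fix one such vertex and call it the *tester* of the pair. In particular, $Y$ has a test sequence with $k=0$.

**Lemma 2.** *Let $Z$ be a context.*

*(a) If $Z$ is a decision, it has a private context.*

*(b) If $Z$ is a chance vertex, it has a test sequence.*

*Proof.* Let $Z\in\mathbf C_X$, and use (C) to choose a path from $\pi_X$ to $Y$ that is active given $\mathbf K_Z$. Since $X\in\mathbf K_Z$, the path has a collider at $X$. The next vertex is thus a parent of $X$ and a non-collider, so it lies outside $\mathbf K_Z$. All contexts of $X$ other than $Z$ lie in $\mathbf K_Z$. Hence the path begins $\pi_X\to X\leftarrow Z$, and $Z\notin\mathbf K_Z$.

(a) Since the decision $Z$ is not implied, it has a context outside $\mathbf K_Z$. But $\mathbf K_Z$ contains all other decisions, and all their contexts except $Z$. So this context is private.

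(b) In this case $\mathbf K_Z$ consists of all visible vertices except $Z$. List the vertices of the path from $Z$ to $Y$, omitting the colliders, as $V_0,\dots,V_k$. By activeness, $V_1,\dots,V_k$ are hidden. Since colliders are never adjacent, $V_{i-1}$ and $V_i$ are either parent and child, in some order, or two parents of an omitted collider. Either way they lie in the family of one vertex. That vertex is not a decision, because $V_i$ is hidden. ∎

We now choose two chance vertices $A$ and $B$. Let $A=Z_0$ if $Z_0$ is a chance vertex, and otherwise let $A$ be a private context of $Z_0$. To choose $B$, fix a directed path from $X_0$ to $Y$, and consider the child of $X_0$ on it.

- **Case 1: the child is a chance vertex.** Let $B$ be the first vertex after $X_0$ on the path that is visible or equal to $Y$, and let $d$ be the segment from $X_0$ to $B$. A decision has no hidden parent, so $X_0$ is the only decision on $d$.
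- **Case 2: the child is a decision.** Then $X_0$ is a context, and we let $B$ be a private context of $X_0$.

Each of $A$ and $B$ is a chance context or is $Y$. So Lemma 2 gives test sequences
$$A=A_0,A_1,\dots,A_k=Y\qquad\text{and}\qquad B=B_0,B_1,\dots,B_\ell=Y .$$
They may share vertices and testers, they may meet $d$, and we may have $A=B$.

### 4.3 The betting SCM

Let $n=2^{|\mathbf V|}+1$. Every vertex holds one bit, its *flag*, and some vertices also hold *labels* in $[n]$. A vertex with several roles keeps its labels in separate coordinates. The value of a vertex other than $Y$ is the tuple of its flag and labels; in particular, this fixes the domain of each decision.

**Labels.** The vertex $A_i$ holds a label $a_i$, and $B_j$ holds a label $b_j$. These are exogenous, independent and uniform, with one exception. In Case 1, the decision $X_0$ chooses a label, each later vertex of $d$ copies it from its predecessor, and $b_0$ is the copy at $B$. In addition, if $Z_0$ is a decision, it chooses a label $z$. There are no other labels.

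A *draw* is an assignment to the exogenous labels, and $\Omega$ is the set of draws. For $s\in[n]$, the *constant draw* $\omega_s$ sets them all to $s$.

**Tests.** The tester of $A_{i-1},A_i$ tests whether $a_{i-1}=a_i$. The tester of $B_{j-1},B_j$ tests whether $b_{j-1}=b_j$.

**Flags.** Each decision chooses its own flag. A chance vertex has flag $1$ exactly when all its parents have flag $1$ and all its own tests pass.

**Outcome.** The vertex $Y$ computes its flag and labels by the rules above, and takes the value
$$
Y=\begin{cases}
0 & \text{if its flag is }0,\\
1 & \text{if its flag is }1\text{ and }a_k=b_\ell\quad\text{(a win)},\\
-|\Omega| & \text{if its flag is }1\text{ and }a_k\ne b_\ell\quad\text{(a loss)}.
\end{cases}
$$

Each chance vertex reads only its parents and its own exogenous labels, so this is an SCM on the given graph. The default mechanisms of the decisions are arbitrary, since every policy overrides them.

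*Example.* Take the chance structure $Z_0\to W\leftarrow U\to Y$. Let $X_0$ observe $Z_0$ and $W$, let a second decision $X_1$ observe $Z_0$ and $X_0$, and let $X_1\to Y$. This is Case 2, with test sequences $Z_0,U,Y$ and $W,U,Y$. The bet is safe to accept when both tests at $W$ pass and $a_0=b_0$. If $X_0$ sees $Z_0$, it can report this to $X_1$ in one bit. Otherwise it would have to describe $b_0$ to $X_1$, and one bit is too little.

Define the *score* of a deterministic policy as the sum of $Y$ over all draws, that is, $|\Omega|\,\mathbb E[Y]$.

**Lemma 3.** *Some deterministic policy for $\mathcal S$ has score $n$.*

*Proof.* If $Z_0$ is a decision, let it choose $z=a_0$. Whether or not $Z_0$ is a decision, $X_0$ can now read $a_0$ from $Z_0$. Let each decision set its flag to the conjunction of its parents' flags. In Case 1, let $X_0$ choose the label $a_0$, so that $b_0=a_0$. In Case 2, $X_0$ also sees $b_0$, and we let it lower its flag to $0$ whenever $a_0\ne b_0$.

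Every vertex is an ancestor of $Y$. So in both cases, $Y$ has flag $1$ exactly when all tests pass and $a_0=b_0$. This happens precisely on the $n$ constant draws, and each of them is a win. ∎

### 4.4 Proving materiality in the betting SCM

A failed test reveals that two labels differ, but it does not determine the hidden one. It is therefore never safe to bet after a failed test.

**Lemma 4.** *If a deterministic policy never loses, then on every draw that it wins, the labels $a_0,\dots,a_k,b_0,\dots,b_\ell$ are all equal.*

*Proof.* A win has $a_k=b_\ell$, so it suffices to show that all tests pass. Suppose that $a_{i-1}\ne a_i$ on a winning draw, and take the largest such $i$. Change the common value of $a_i,\dots,a_k$ to a value different from both $a_{i-1}$ and $a_i$, which is possible as $n\ge3$.

The altered labels are exogenous, and no vertex copies them. They are held by hidden vertices, so no decision sees them. The change also preserves the result of each test in which they occur. By induction in topological order, all flags and all other labels are unchanged. So $Y$ still has flag $1$, but now $a_k\ne b_\ell$. This is a loss, contrary to assumption.

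The same argument applies if $b_{j-1}\ne b_j$, since $j\ge1$ and so $b_j,\dots,b_\ell$ are exogenous and hidden. ∎

To match Lemma 3, a policy must therefore win every constant draw. We show that without $Z_0$ there are too few flags to do so safely.

**Lemma 5.** *Every deterministic policy for $\mathcal S_{Z_0\not\to X_0}$ has score less than $n$.*

*Proof.* Suppose that some such policy has score at least $n$. A single loss would make the score negative, so the policy never loses. By Lemma 4 it wins only constant draws. It must therefore win all $n$ of them, and Lemma 4 gives $b_0=s$ on $\omega_s$ for each $s$. Since $n>2^{|\mathbf V|}$, there are $s\ne t$ such that **every vertex has the same flag on $\omega_s$ as on $\omega_t$**.

Any visible vertex that holds a label is one of $A,Z_0,X_0,B$. The decision $X_0$ no longer observes $Z_0$. Nor does it observe $A$, which is either $Z_0$ or a private context of $Z_0$. So $X_0$ sees only flags and, if $B$ is among its remaining contexts, the label $b_0$.

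*Case 1.* Here $B$ is a descendant of $X_0$, so $X_0$ sees only flags. It therefore chooses the same label on $\omega_s$ as on $\omega_t$. But this label is copied to $b_0$, which equals $s$ on the first draw and $t$ on the second, a contradiction.

*Case 2.* Here the value of $X_0$ is just its flag. Since $B$ is private to $X_0$, no other decision sees any $b_j$. Consider the mixed draw in which every $a_i$ is $s$ and every $b_j$ is $t$. We claim that each flag takes the value it has on both $\omega_s$ and $\omega_t$, and that $z$, if present, takes the value it has on $\omega_s$. This follows by induction in topological order:

- A chance vertex receives the same flags on all three draws, and its tests pass on all three.
- The decision $X_0$ sees only flags and possibly $b_0=t$, so it acts as on $\omega_t$.
- Any other decision sees only flags and possibly $a_0=s$ and $z$, so it acts as on $\omega_s$.

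In particular, $Y$ has flag $1$ on the mixed draw, while $a_k=s\ne t=b_\ell$. This is a loss, again a contradiction. ∎

*Proof of Theorem 1.* The betting SCM has finite domains, so the maximum expected utility for each scope is attained by a deterministic policy. Lemmas 3 and 5 give
$$\mu^*_{\mathcal S}\ \ge\ \frac{n}{|\Omega|}\ >\ \mu^*_{\mathcal S_{Z_0\not\to X_0}} .$$
Hence $Z_0$ is material for $X_0$. ∎

## 5 Toward weaker hypotheses

The proof does not use condition (B). It uses condition (C) only through Lemma 2, which is applied to at most four vertices: $Z_0$, $A$, $X_0$ and $B$. Given (A), the conclusion for the edge $Z_0\to X_0$ therefore holds even if (C) fails at every other context.

The argument does rely on the test sequences being hidden after their first vertex. If a decision could see an intermediate label, it might detect the alteration made in Lemma 4. This is the obstacle of non-collider contexts discussed by Carey et al. (2024, Section 5), and we do not settle their question of a complete criterion for all insoluble graphs.

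## 6 Conclusion

We have reproved the materiality theorem of Carey, Lee and Evans at full strength, with three simplifications:

- Two test sequences replace the family of info paths and auxiliary paths.
- Each vertex holds one flag and at most three labels of $O(|\mathbf V|)$ bits, in place of strings of iterated exponential length.
- The analysis of policies reduces to one alteration of hidden labels and one application of the pigeonhole principle.
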